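\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ENF}{\mathcal{E}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\osc}{\mathrm{osc}}

\title{A Short Proof of Stability for the\\ Augmented Island Resampling Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Augmented Island Resampling Particle Filter (AIRPF) runs $m$ particle filters of size $M$ and lets them copy each other's samples when their weights become uneven. A theorem of Heine states that if the normalised effective number of filters stays above $\tau$, then the filtering error is of order at most $\sqrt{\log_2(m)/(mM\tau)}$, uniformly in time, and the relative second moment of the marginal likelihood estimate grows at a rate of at most $1+C/(mM\tau)$ per resampling stage. We give a short, self-contained proof of both bounds, with constants independent of $m$, $M$ and $\tau$. Its core is a scalar recursion for the errors of the individual filters, in a norm that the interactions cannot increase. The proof also accounts for the dependence between particles that are copied together, which the original argument leaves untreated.
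\end{abstract}

\section{Introduction}

Particle Markov chain Monte Carlo \cite{ADH} calls a particle filter at every iteration, so there is much to gain from spreading the filter over many processors. Island methods \cite{VDDM} do this by giving each processor a filter of its own and resampling the filters themselves. In the \emph{Augmented Island Resampling Particle Filter (AIRPF)} of Heine, Whiteley and Cemgil \cite{HWC}, this resampling is split into stages in which the filters communicate in pairs. Communication is saved by skipping the remaining stages once the \emph{effective number of filters (ENF)} is large enough. The main result of Heine \cite[Theorem 2.2]{H} is that a lower bound on the ENF makes this adaptive algorithm stable over time. The present paper gives a new proof of that result.

\subsection{Contributions}

The argument in \cite{H} embeds AIRPF in an augmented Feynman-Kac model with one artificial time step per stage. It constructs martingales indexed by the individual particles, estimates them separately for the two assertions of the theorem, and concludes by following the stability proof of Whiteley, Lee and Heine \cite{WLH} for $\alpha$SMC. We work in the original model, and obtain both assertions from one bound on the error made in a single iteration. The only results we import are the inequalities of Burkholder and Doob.

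That bound comes from showing that a typical filter has an error of order $M^{-1/2}$ at all times. Two observations reduce this to summing a geometric series. First, if each filter is counted with its weight times the dyadic maximal function of the weights, then no interaction increases the expected total error. Second, reweighting multiplies this total by at most a constant. In an $L^r$ norm only the $r$th root of the constant appears, and for large $r$ it is outweighed by the forgetting of the exact filter.

This step also closes a gap. In the proofs of \cite[Propositions 2.1 and 2.2]{H}, the $M$ particles that a filter receives at an interaction stage are treated as giving separate martingale differences, or conditionally independent terms. But they are copied as one block. A fair choice between two samples with means $0$ and $1$ has variance $1/4$, whatever the value of $M$. The factor $1/M$ must therefore come from the two samples being close, and this is what we prove.

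The remaining ingredients are known. The use of forgetting with a telescoping sum goes back to Del Moral and Guionnet \cite{DG}; see also \cite{DM}. The recursion for the second moment of the likelihood estimate is from \cite{WLH}. Applying Burkholder's inequality to all stages at once is from \cite{HWC,H}, and \cite{HWC} already treats whole filters as the units in its analysis of non-adaptive AIRPF. The errors of individual islands are central to the work of Del Moral, Moulines, Olsson and Verg\'e \cite{DMOV} on the double bootstrap. They control the worst island, and obtain a central limit theorem when $m$ is subexponential in $M$; we control a weighted average and need no such restriction. Finally, replacing a weight by its maximal function is a familiar device in harmonic analysis \cite{FS}.

\subsection{Formal problem statement}

Consider a hidden Markov model on a measurable space $\X$, with initial law $\pi_0$ and transition kernels $K_1,K_2,\ldots$. The observations are fixed, and their likelihoods $g_0,g_1,\ldots$ are bounded, strictly positive, measurable functions on $\X$. Put
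\[
Q_n(x,\ud x')=g_{n-1}(x)K_n(x,\ud x'),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}=\mathrm{Id}.
\]
The quantities to be approximated are the marginal likelihood and the prediction filter,
\[
Z_n=\pi_0Q_{0,n}(1)\qquad\text{and}\qquad \pi_n=\pi_0Q_{0,n}/Z_n.
\]
Thus $\pi_n=\Phi_n(\pi_{n-1})$, where $\Phi_n(\mu)=\mu Q_n/\mu(g_{n-1})$.

Test functions $\varphi$ are bounded and measurable, with supremum norm $\|\varphi\|$ and oscillation $\osc(\varphi)=\sup\varphi-\inf\varphi$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. Doob's inequality \cite{Doob} states that $\|\max_j|U_j|\|_2\le2\|U_J\|_2$ for a martingale $U_0,\ldots,U_J$. Burkholder's inequality \cite{B} states that for each $r\ge2$ there is a constant $B_r$ such that every finite martingale difference sequence $(X_j)$ satisfies
\begin{equation}\label{eq:burkholder}
\Big\|\sum_jX_j\Big\|_r\le B_r\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_r.
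\end{equation}
In particular, an average of $M$ independent variables with values in $[-1,1]$ is within $2B_r/\sqrt M$ of its mean in $L^r$.

\subsection{Organisation}

Section \ref{sec:airpf} defines the algorithm and contains the whole proof of the stability result, Theorem \ref{thm:stability}. Section \ref{sec:example} shows by an example that the number of stages cannot be dropped from either bound.

\section{Augmented Island Resampling Particle Filter}\label{sec:airpf}

There are $m=2^S$ filters of $M$ particles each, and $N=mM$. Filter $k$ carries a weight $W^k$ and a sample $\bxi^k=(\xi^{k,1},\ldots,\xi^{k,M})$. The ENF of a weight vector and the interaction matrices are
\[
\ENF(W)=\frac{\big(\sum_kW^k\big)^2}{m\sum_k(W^k)^2},\qquad
A_s=\eye_{2^{S-s}}\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\eye_{2^{s-1}},\quad 1\le s\le S,
\]
where $\eye_\ell$ is the identity matrix of size $\ell$. Each $A_s$ is symmetric and doubly stochastic. The product $P_s=A_s\cdots A_1$, with $P_0=\eye_m$, averages a vector over consecutive blocks of length $2^s$. Hence
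\begin{equation}\label{eq:nested}
P_tP_s=P_{\max(s,t)},\qquad\text{and}\qquad A_sv=v\ \text{ if $v$ is constant on the blocks of length $2^s$}.
\end{equation}

Algorithm \ref{alg} is the algorithm of \cite{H}, with threshold $\tau_0\in(0,1]$. We have written the mutation as a separate stage and shifted the labels, so that our $W_n,\bxi_n$ are the $W_{n,0},\bxi_{n,0}$ of \cite{H}. Each line is carried out for all $k\le m$ and $i\le M$ appearing in it. The draws on a line are conditionally independent given the earlier ones.

\begin{algorithm}[ht]
\caption{AIRPF}\label{alg}
\begin{algorithmic}[1]
\State $W_0^k=1$ and $\xi_0^{k,i}\sim\pi_0$
\For{$n=1,2,\ldots$}
\State $W_{n,0}^k=W_{n-1}^kM^{-1}\sum_jg_{n-1}(\xi_{n-1}^{k,j})$ \Comment{Stage $0$: selection}
\State $\xi_{n,0}^{k,i}=\xi_{n-1}^{k,j}$ with probability proportional to $g_{n-1}(\xi_{n-1}^{k,j})$
\For{$s=1,\ldots,S$} \Comment{Stages $1,\ldots,S$: interaction}
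\State $\alpha_{n,s}=A_s$ if $\ENF(W_{n,s-1})<\tau_0$, and $\alpha_{n,s}=\eye_m$ otherwise
\State $W_{n,s}=\alpha_{n,s}W_{n,s-1}$
\State $\bxi_{n,s}^k=\bxi_{n,s-1}^\ell$ with probability $\alpha_{n,s}^{k\ell}W_{n,s-1}^\ell/W_{n,s}^k$
\EndFor
\State $W_n=W_{n,S}$ and $\xi_n^{k,i}\sim K_n(\xi_{n,S}^{k,i},\,\cdot\,)$ \Comment{Stage $S+1$: mutation}
\EndFor
\end{algorithmic}
\end{algorithm}

We call stage $s$ \emph{skipped} if $\alpha_{n,s}=\eye_m$. Such a stage changes nothing, so all later interaction stages of that iteration are skipped too. If none is skipped, the weights end up equal. In either case $\ENF(W_n)\ge\tau_0$.

For quantities indexed by stages, the subscript $n$ is short for $(n,S+1)$. Let $\F_{n,s}$ be generated by all draws up to and including stage $s$ of iteration $n$. Put $\F_{n,-1}=\F_{n-1}$, and let $\F_{-1}$ be trivial. The estimate of $\pi_n$ held by filter $k$ after each stage is
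\[
\mu_{n,s}^k=\frac1M\sum_iK_n(\xi_{n,s}^{k,i},\,\cdot\,)\quad(0\le s\le S),\qquad
\mu_n^k=\frac1M\sum_i\delta_{\xi_n^{k,i}}.
\]
With the normalised weights $w_{n,s}^k=W_{n,s}^k/\sum_\ell W_{n,s}^\ell$, the output of the algorithm is
\[
Z_n^N=\frac1m\sum_kW_n^k\qquad\text{and}\qquad\pi_n^N=\sum_kw_n^k\mu_n^k.
\]
The interactions preserve the total weight, so
\begin{equation}\label{eq:update}
Z_n^N=Z_{n-1}^N\,\pi_{n-1}^N(g_{n-1}),\qquad
w_{n,0}^k=w_{n-1}^k\,\frac{\mu_{n-1}^k(g_{n-1})}{\pi_{n-1}^N(g_{n-1})}.
\end{equation}
Note that $Z_n^N$ and all the weights and matrices of iteration $n$ are $\F_{n-1}$-measurable.

\subsection{Lack-of-bias}

The local errors are $D_0=\pi_0^N-\pi_0$ and $D_n=\pi_n^N-\Phi_n(\pi_{n-1}^N)$ for $n\ge1$.

\begin{lemma}\label{lem:bias}
For $n\ge1$ and any $\varphi$,
\begin{equation}\label{eq:D}
D_n(\varphi)=\sum_{s=0}^{S+1}\sum_{k=1}^mw_{n,s}^k\Delta_{n,s}^k,\qquad
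\Delta_{n,s}^k=\mu_{n,s}^k(\varphi)-\E\big[\mu_{n,s}^k(\varphi)\mid\F_{n,s-1}\big].
\end{equation}
In the lexicographic order of $(s,k)$, the terms are martingale differences for a filtration starting at $\F_{n-1}$. Moreover, with $H_{p,n}=Q_{p,n}(1)/\pi_pQ_{p,n}(1)$,
\begin{equation}\label{eq:Z}
\frac{Z_n^N}{Z_n}=1+\sum_{p=0}^{n-1}\frac{Z_p^N}{Z_p}D_p(H_{p,n}),
\end{equation}
and the terms of this sum are martingale differences for $(\F_p)$.
\end{lemma}

\begin{proof}
By Algorithm \ref{alg},
\begin{equation}\label{eq:means}
\E\big[\mu_{n,s}^k\mid\F_{n,s-1}\big]=
\begin{cases}
\Phi_n(\mu_{n-1}^k),&s=0,\\
\sum_\ell\alpha_{n,s}^{k\ell}w_{n,s-1}^\ell\mu_{n,s-1}^\ell/w_{n,s}^k,&1\le s\le S,\\
\mu_{n,S}^k,&s=S+1.
\end{cases}
\end{equation}
Multiply by $w_{n,s}^k$ and sum over $k$. The result is $\Phi_n(\pi_{n-1}^N)$ for $s=0$, by \eqref{eq:update}, and $\sum_kw_{n,s-1}^k\mu_{n,s-1}^k$ for $s\ge1$. So the sum in \eqref{eq:D} telescopes to $D_n(\varphi)$. Its terms are martingale differences because the filters are conditionally independent at each stage.

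By \eqref{eq:update}, $Z_p^ND_p=Z_p^N\pi_p^N-Z_{p-1}^N\pi_{p-1}^NQ_p$ for $p\ge1$, while $Z_0^ND_0=\pi_0^N-\pi_0$. Apply these measures to $Q_{p,n}(1)/Z_n=H_{p,n}/Z_p$ and sum over $0\le p\le n$. Since $D_n(1)=0$, this gives \eqref{eq:Z}. Finally, $Z_p^N$ is $\F_{p-1}$-measurable and $\E[D_p(H_{p,n})\mid\F_{p-1}]=0$.
\end{proof}

\subsection{Maximal weights}

The quadratic variation of \eqref{eq:D} involves the errors of the filters multiplied by their squared weights. An interaction can increase such a sum, since the sample of a light filter may acquire a large weight. We therefore replace the squared weights by slightly larger ones. For a non-negative vector $v$ let $v^*=\max_{0\le t\le S}P_tv$, coordinate by coordinate, and define
\[
\lambda_{n,s}^k=w_{n,s}^k\,(w_{n,s}^*)^k\ \ge\ (w_{n,s}^k)^2.
\]

\begin{lemma}\label{lem:max}
For $n\ge0$ we have $\sum_k\lambda_n^k\le2/(m\,\ENF(W_n))$. For $n\ge1$, $1\le s\le S$ and measurable $V:\X^M\to[0,\infty)$,
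\begin{equation}\label{eq:super}
\E\Big[\sum_k\lambda_{n,s}^kV(\bxi_{n,s}^k)\Bigm|\F_{n,s-1}\Big]\le\sum_k\lambda_{n,s-1}^kV(\bxi_{n,s-1}^k).
\end{equation}
\end{lemma}

\begin{proof}
The sequence $P_Sw_n,\ldots,P_0w_n$ is a martingale under the uniform law on $\{1,\ldots,m\}$. The Cauchy-Schwarz and Doob inequalities give $\sum_k\lambda_n^k\le2\sum_k(w_n^k)^2$, which is the first claim.

If stage $s$ is skipped, \eqref{eq:super} is an equality. Otherwise no earlier stage was skipped, so $w=w_{n,s-1}$ and $v=w_{n,s}$ satisfy $v=P_sw$. By \eqref{eq:nested}, $v^*=\max_{t\ge s}P_tw$, and therefore $v^*\le w^*$ and $A_sv^*=v^*$. As $A_s$ is symmetric, the left side of \eqref{eq:super} is
\[
\sum_k(v^*)^k\sum_\ell A_s^{k\ell}w^\ell V(\bxi_{n,s-1}^\ell)
=\sum_\ell(v^*)^\ell w^\ell V(\bxi_{n,s-1}^\ell)
\le\sum_\ell(w^*)^\ell w^\ell V(\bxi_{n,s-1}^\ell).\qedhere
\]
\end{proof}

\subsection{Consistency and Stability}

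Throughout this subsection we impose the hypotheses of \cite[Theorem 2.2]{H}.

\begin{assumption}\label{ass}
There are finite constants $\delta,\epsilon\ge1$ such that $g_n(x)\le\delta g_n(y)$ and $K_n(x,\,\cdot\,)\le\epsilon K_n(y,\,\cdot\,)$ for all $n,x,y$. Moreover, $\inf_{n\ge0}\ENF(W_n)\ge\tau$ almost surely, where $\tau\in(0,1]$.
\end{assumption}

We may take $\epsilon>1$, and we put $\rho=1-\epsilon^{-2}\in(0,1)$. The constants $c_r$ and $d_r$ below depend only on $r$, $\delta$ and $\epsilon$.

To treat the two bounds together, let $(L_n)$ be either of the sequences
\[
L_n=1\qquad\text{or}\qquad L_n=(Z_n^N)^2/\E[(Z_n^N)^2].
\]
In both cases $L_n$ is $\F_{n-1}$-measurable and has mean one. By \eqref{eq:update}, $Z_n^N/Z_{n-1}^N$ lies between $\inf g_{n-1}$ and $\delta\inf g_{n-1}$, and $w_{n,0}\le\delta w_{n-1}$. Hence
\begin{equation}\label{eq:growth}
L_n\le\delta^2L_{n-1},\qquad
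\lambda_{n,0}^k\le\delta^2\lambda_{n-1}^k,\qquad
\sum_k\lambda_{n,s}^k\le\Lambda:=\frac{2\delta^2}{m\tau}\quad\text{at every stage},
\end{equation}
where the last bound follows from the second and Lemma \ref{lem:max}, with $V=1$.

The next lemma is the usual forgetting estimate. Fix $n$ and $\varphi$ with $\|\varphi\|\le1$. For $p\le n$ and a probability measure $\mu$, let
\[
F_p(\mu)=\frac{\mu Q_{p,n}(\varphi)}{\mu Q_{p,n}(1)}-\pi_n(\varphi)
\]
be the error at time $n$ of the exact filter started from $\mu$ at time $p$. Then
\begin{equation}\label{eq:F}
F_p(\pi_p)=0,\qquad F_p(\Phi_p(\mu))=F_{p-1}(\mu),\qquad F_n(\mu)=\mu(\varphi)-\pi_n(\varphi).
\end{equation}

\begin{lemma}\label{lem:forget}
We have $\|H_{p,n}\|\le\delta\epsilon$. There are functions $f_p,h_p$ with $\|f_p\|,\|h_p\|\le1$ such that, for all probability measures $\mu$ and $\nu$,
\[
|F_p(\mu)-F_p(\nu)|\le2\delta\epsilon\rho^{n-p}\big(|(\mu-\nu)(f_p)|+|(\mu-\nu)(h_p)|\big).
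\]
\end{lemma}

\begin{proof}
Let $h_p=Q_{p,n}(1)/\|Q_{p,n}(1)\|$. For $p<n$ it is proportional to $g_pK_{p+1}(h_{p+1})$, so $1/(\delta\epsilon)\le h_p\le1$. This gives the first claim.

Let $u_p=Q_{p,n}(\varphi)/Q_{p,n}(1)-\pi_n(\varphi)$, so that $F_p(\mu)=\mu(h_pu_p)/\mu(h_p)$. Then $u_{p-1}=R_p(u_p)$ for the Markov kernel $R_p(f)=K_p(h_pf)/K_p(h_p)$. Since $R_p(x,\,\cdot\,)\ge\epsilon^{-2}R_p(y,\,\cdot\,)$ for all $x,y$, we have $\osc(u_{p-1})\le\rho\,\osc(u_p)$. As $F_p(\pi_p)=0$ is an average of $u_p$, it follows that $|F_p|\le\|u_p\|\le\osc(u_p)\le2\rho^{n-p}$. Now take $f_p=h_pu_p/(2\rho^{n-p})$ and use the identity
\[
F_p(\mu)-F_p(\nu)=\frac{(\mu-\nu)(h_pu_p)-F_p(\nu)\,(\mu-\nu)(h_p)}{\mu(h_p)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:single}
For every $r\ge2$ there is $c_r$ such that, for $n\ge1$, $0\le s\le S+1$ and $\|\varphi\|\le1$,
\[
\E\Big[L_n\sum_k\lambda_{n,s}^k\big|\mu_{n,s}^k(\varphi)-\pi_n(\varphi)\big|^r\Big]\le\Lambda\Big(\frac{c_r}{\sqrt M}\Big)^r.
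\]
\end{proposition}

\begin{proof}
For $p\le n$ put
\[
e_{p,s}^k=F_p(\mu_{p,s}^k),\qquad
a_{p,s}=\Big(\frac1\Lambda\,\E\Big[L_p\sum_k\lambda_{p,s}^k|e_{p,s}^k|^r\Big]\Big)^{1/r}.
\]
We must show that $a_{n,s}\le c_r/\sqrt M$. By \eqref{eq:growth}, $a_{p,s}$ is an $L^r$ norm for a measure of mass at most one, so it is non-decreasing in $r$. We may therefore assume that $r$ is large enough to make
\[
\kappa:=\delta^{4/r}\rho<1.
\]

Consider a selection or mutation stage $(p,s)$. Given $\F_{p,s-1}$, and for $\|f\|\le1$, the variable $\mu_{p,s}^k(f)$ is an average of $M$ independent variables in $[-1,1]$, with mean given by \eqref{eq:means}. Lemma \ref{lem:forget}, \eqref{eq:burkholder} and \eqref{eq:F} show that the corresponding increment, $e_{p,0}^k-e_{p-1}^k$ or $e_p^k-e_{p,S}^k$, has conditional $L^r$ norm at most $b\rho^{n-p}$, where $b=8\delta\epsilon B_r/\sqrt M$. In the same way $\|e_0^k\|_r\le b\rho^n$, so $a_0\le b\rho^n$.

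The coefficients $L_p\lambda_{p,s}^k$ are $\F_{p-1}$-measurable. Minkowski's inequality and \eqref{eq:growth} thus give the first and third of the following bounds, and \eqref{eq:super} gives the second:
\begin{align*}
a_{p,0}&\le\delta^{4/r}a_{p-1}+b\rho^{n-p}&&\text{(selection)},\\
a_{p,s}&\le a_{p,s-1}&&\text{(interaction, $1\le s\le S$)},\\
a_p&\le a_{p,S}+b\rho^{n-p}&&\text{(mutation)}.
\end{align*}
Iterating, $a_{n,s}\le2b\sum_{p=0}^n\kappa^{n-p}\le2b/(1-\kappa)$.
\end{proof}

We come to the main result. The likelihood bound of \cite{H} measures time in resampling stages, of which each iteration has $S+1$. The total weight changes only at the first of them, so the likelihood and its estimate after $j$ such stages are
\[
\uZ_j=Z_{\lceil j/(S+1)\rceil}\qquad\text{and}\qquad\uZ_j^N=Z^N_{\lceil j/(S+1)\rceil}.
\]

\begin{theorem}[{\cite[Theorem 2.2]{H}}]\label{thm:stability}
Under Assumption \ref{ass}, for every $r\ge1$ and every bounded measurable $\varphi$,
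\begin{align}
\sup_{j\ge1}\E\big[(\uZ_j^N/\uZ_j)^2\big]^{1/j}&\le1+\frac{C_1}{mM\tau},\label{eq:main1}\\
\sup_{n\ge0}\big\|\pi_n^N(\varphi)-\pi_n(\varphi)\big\|_r&\le C_2(r)\|\varphi\|\sqrt{\frac{\log_2(m)}{mM\tau}},\label{eq:main2}
\end{align}
where $C_1$ depends only on $\delta,\epsilon$, and $C_2(r)$ only on $r,\delta,\epsilon$. For $m=1$, $\log_2(m)$ is to be replaced by $1$.
\end{theorem}

\begin{proof}
Both bounds follow from the estimate of the local errors in Proposition \ref{prop:local} below.

Let $v_n=\E[(Z_n^N/Z_n)^2]$, $C_1=(\delta\epsilon d_2)^2$ and $c=C_1/(N\tau)$. By the orthogonality of the terms of \eqref{eq:Z}, and Proposition \ref{prop:local} with the second choice of $L_p$,
\[
v_n=1+\sum_{p=0}^{n-1}v_p\,\E\big[L_pD_p(H_{p,n})^2\big]\le1+c+c(S+1)\sum_{p=1}^{n-1}v_p.
\]
Induction on $n\ge1$ and Bernoulli's inequality give
\begin{equation}\label{eq:vn}
v_n\le(1+c)\big(1+c(S+1)\big)^{n-1}\le(1+c)^{1+(S+1)(n-1)}.
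\end{equation}
If $\lceil j/(S+1)\rceil=n$, the last exponent is at most $j$. This proves \eqref{eq:main1}.

For \eqref{eq:main2} we may assume $r\ge2$ and $\|\varphi\|\le1$. By \eqref{eq:F}, with $\Phi_0(\pi_{-1}^N)$ read as $\pi_0$,
\[
\pi_n^N(\varphi)-\pi_n(\varphi)=\sum_{p=0}^n\Big(F_p(\pi_p^N)-F_p\big(\Phi_p(\pi_{p-1}^N)\big)\Big).
\]
Lemma \ref{lem:forget} and Proposition \ref{prop:local} with $L_p=1$ bound the $L^r$ norm of this sum by
\[
2\delta\epsilon\sum_{p=0}^n\rho^{n-p}\big(\|D_p(f_p)\|_r+\|D_p(h_p)\|_r\big)\le4\delta\epsilon^3d_r\sqrt{\frac{S+1}{N\tau}},
\]
and $S+1\le2\log_2(m)$ when $m\ge2$.
\end{proof}

\begin{proposition}\label{prop:local}
For every $r\ge2$ there is $d_r$ such that, for all $n\ge0$ and all $\varphi$,
\[
\E\big[L_n|D_n(\varphi)|^r\big]^{1/r}\le d_r\|\varphi\|\sqrt{\frac{S+1}{N\tau}}.
\]
For $n=0$ this holds with $1$ in place of $S+1$.
\end{proposition}

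\begin{proof}
Let $\|\varphi\|\le1$. For $n=0$ we have $L_0=1$ and $N$ independent particles, so \eqref{eq:burkholder} gives the claim. For $n\ge1$, multiply \eqref{eq:D} by the $\F_{n-1}$-measurable factor $L_n^{1/r}$ and apply \eqref{eq:burkholder}. Then use $(w_{n,s}^k)^2\le\lambda_{n,s}^k$, H\"older's inequality and \eqref{eq:growth} to obtain
\begin{align*}
\E\big[L_n|D_n(\varphi)|^r\big]
&\le B_r^r\,\E\Big[L_n\Big(\sum_{s,k}\lambda_{n,s}^k(\Delta_{n,s}^k)^2\Big)^{r/2}\Big]\\
&\le B_r^r\big((S+2)\Lambda\big)^{r/2-1}\sum_{s=0}^{S+1}\E\Big[L_n\sum_k\lambda_{n,s}^k|\Delta_{n,s}^k|^r\Big].
\end{align*}
The variable $\Delta_{n,s}^k$ is obtained by centring $\mu_{n,s}^k(\varphi)-\pi_n(\varphi)$ given $\F_{n,s-1}$, and centring at most doubles the conditional $L^r$ norm. By Proposition \ref{prop:single}, each of the last $S+2$ expectations is therefore at most $\Lambda(2c_r/\sqrt M)^r$. Hence
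\[
\E\big[L_n|D_n(\varphi)|^r\big]^{1/r}\le2B_rc_r\sqrt{\frac{(S+2)\Lambda}{M}}\le4\delta B_rc_r\sqrt{\frac{S+1}{N\tau}}.\qedhere
\]
\end{proof}

The proof uses only two properties of the adaptation rule: the matrices $\alpha_{n,s}$ are $\F_{n-1}$-measurable, and no interaction follows a skipped stage within an iteration. It thus also covers the algorithm that never skips a stage, with $\tau=1$.

\section{The cost of the interaction stages}\label{sec:example}

A logarithmic loss for butterfly resampling of individual particles was found in \cite{HWCG}. The following example, which is not needed for the proof, exhibits this loss in both bounds of Theorem \ref{thm:stability}.

Let $\pi_0$ be uniform on $\X=[1,2]\times\{-1,1\}$, and write $x=(u,z)$. The kernels $K_n$ draw a new uniform $u$ and, independently, keep the sign $z$ with probability $3/4$. Let $g_0(u,z)=u$ and $g_n(u,z)=3+z$ for $n\ge1$, and take $M=1$ and $\tau_0=1$. Assumption \ref{ass} holds with $\delta=2$, $\epsilon=3$ and $\tau=1$.

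In the first iteration the weights are block averages of independent uniform variables on $[1,2]$, so almost surely no stage is skipped. At stage $s\in\{1,\ldots,S\}$ each filter chooses between two particles, with probabilities in $[1/3,2/3]$. These particles lie in different blocks of length $2^{s-1}$, and so descend from different initial particles. The ancestry is independent of the initial signs, so the two signs differ with probability $1/2$.

Take $\varphi=g_1$ in \eqref{eq:D}. Since $K_1(g_1)(u,z)=3+z/2$, we get $\E[(\Delta_{1,s}^k)^2]\ge\frac29\cdot\frac12=\frac19$ for $1\le s\le S$. Also $w_{1,s}^k\ge1/(2m)$, so orthogonality gives
\[
\E\big[D_1(g_1)^2\big]\ge\frac{\log_2(m)}{36m}.
\]
We have $Z_2^N=Z_1^N\pi_1^N(g_1)$, where $Z_1^N\ge1$ is $\F_0$-measurable. Conditioning on $\F_0$ shows that the variances of $\pi_1^N(g_1)$ and $Z_2^N$ are both at least $\log_2(m)/(36m)$, while $\E[Z_2^N]=Z_2=9/2$.

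Thus the logarithm in \eqref{eq:main2} is necessary. It is also necessary to count stages in \eqref{eq:main1}, as is done in the displayed statement of \cite[Theorem 2.2]{H} and in its application \cite[(28)]{H}. The intermediate display \cite[(20)]{H} asserts $\E[(Z_n^N/Z_n)^2]\le(1+C_1/(mM\tau))^n$ with $n$ counting iterations. The example shows that this fails for $C_1$ independent of $m$, and \eqref{eq:vn} shows that it holds once $C_1$ is multiplied by $1+\log_2(m)$.

\end{document}
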